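# How many mandatory covariates does the ridle need for sign consistency?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The ridle fits mandatory covariates with a ridge penalty and selects optional predictors with a lasso penalty. Mandatory covariates can restore sign consistency where the lasso loses it. We ask how many are needed.

**Methods:** We consider $p$ optional predictors whose sample correlation matrix has smallest eigenvalue at least $\eta>0$. Of these, $k\ge2$ are relevant, with random positions and signs. The $m$ mandatory covariates, the tuning parameters and the lasso weights may be optimized for the design. They may not depend on the response or on the unknown sign pattern.

**Results:** Suppose that $\eta$, $k/p$ and $m/p$ are below an absolute constant. Then the smallest probability of incorrect signs that can be guaranteed for all designs, as the sample size grows, has exact order $\min\{1,k^2p/(\eta m^2)\}$. The lower bound holds at every sample size and signal strength. The upper bound is attained by one set of covariates for all $k$. If every pattern with at most $k$ nonzero entries must be recovered on an arbitrary full-rank design, the worst-case number of covariates is $p-\Theta(p/k)$, for $p$ large in terms of $k$.

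**Conclusions:** In the stated range, order $k\sqrt{p/\eta}$ mandatory covariates suffice to recover most sign patterns, and some designs need that many. Even two relevant predictors can require order $\sqrt p$ covariates.

## Background

Regression analyses often keep some covariates in the model while selecting among the others. Zhai, Hsu and Daye [1] introduced the ridle for this purpose and gave conditions for its sign consistency. Their conditions can hold when the irrepresentable condition for the lasso [2, 3] fails, for two reasons. The mandatory covariates absorb part of the dependence among the optional predictors, and the ridge penalty adds an offset to the condition. It is natural to ask how far these two effects can be pushed by choosing the mandatory covariates well.

Earlier work covers two extremes. A few estimated factors suffice if the predictors follow a factor model whose remainder is already suitable for the lasso [4, 5]; see also [6] for a recent low-rank adjustment. For an arbitrary full-rank design, the preconditioner of Jia and Rohe [7] removes the irrepresentable condition, but it may alter the whole spectrum. Partial trimming of the spectrum has been studied for estimation under confounding [8]. Without adjustment, random sign patterns are recovered when all correlations are $O(1/\log p)$ and the largest eigenvalue is controlled [9]. The lower bounds of Kelner et al. [10] concern the sample size needed after a change of basis in the penalty. To our knowledge, no earlier result determines how many covariates an arbitrary design requires.

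In this article, we determine the worst-case error probability up to constant factors, jointly in the dimension, the sparsity, the smallest eigenvalue and the number of covariates. As in the theory of [1], the optional predictors have full column rank. The lower bound covers every choice of covariates and tuning made without the response. The matching upper bound uses lasso weights, and assumes neither a factor model nor small correlations.

The "Methods" section states the theorems and constructs the covariates. The "Results" section describes the designs behind the lower bounds. Limitations are taken up in the "Discussion" section, and all proofs are in Additional file 1.

## Methods

### The ridle with weights

Let
$$y=X\beta+Z\gamma+\epsilon ,$$
where $X=(x_1,\dots,x_p)$ holds the optional predictors and the $n\times m$ matrix $Z$ holds the mandatory covariates. We assume $X^TX=nC$ for a positive definite correlation matrix $C$. The estimator minimizes
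$$\|y-Xb-Zg\|^2+\lambda_1\sum_{j=1}^p w_j|b_j|+\lambda_2\|g\|^2, \tag{1}$$
with $\lambda_1>0$, $\lambda_2\ge0$ and $w_j>0$. The ridle of [1] has $w_j=1$. Other weights amount to rescaling the predictors.

We call a nonrandom choice of $(Z,\gamma,w,\lambda_1,\lambda_2)$ an *adjustment of size $m$*. It may depend on $X$, on $k$ and on the error distribution. Including $\gamma$ means that the lower bounds hold even for the most favorable mandatory effects.

A *pattern* is a vector $s\in\{-1,0,1\}^p$, and $S$ denotes its support. Given $\epsilon$, the ridle *misses* $s$ if, for every $\beta$ with $\operatorname{sign}\beta=s$, no minimizer of (1) has $\operatorname{sign}\hat\beta=s$.

Minimizing over $g$ leaves the loss $(y-Xb)^TW(y-Xb)$, where $W=I-Z(Z^TZ+\lambda_2I)^+Z^T$ satisfies
$$0\preceq W\preceq I,\qquad \operatorname{rank}(I-W)\le m. \tag{2}$$
Put $e=Z\gamma+\epsilon$ and $\omega_j=\lambda_1w_j/2$. By the optimality conditions, $s$ is not missed exactly when some $v\in\mathbb R^S$ satisfies
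$$x_j^TW(e+X_Sv)=\omega_js_j\quad(j\in S),\qquad |x_j^TW(e+X_Sv)|\le\omega_j\quad(\text{all }j). \tag{3}$$
Here $v$ represents $\beta_S-\hat\beta_S$. We call it a *certificate* for $s$.

### Two special cases

**Full orthogonalization.** The matrix $C-\lambda_{\min}(C)I$ has rank at most $p-1$. Thus $p-1$ covariates, built as in (6) below, can make $X^TWX$ a multiple of the identity. Every pattern is then recovered in large samples. This reproduces the preconditioner of [7].

**Three predictors.** Let two relevant predictors be orthogonal, and let a third have correlations close to $\cos\phi$ and $\sin\phi$ with them. The irrepresentable condition fails for small $\phi>0$, because $\cos\phi+\sin\phi>1$. The third predictor loses correlation with the first at second order in $\phi$, and gains correlation with the second at first order. Our main lower bound packs many such triples into one design, so that no low-rank adjustment can remove most of them.

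### Theoretical properties

#### Recovery of most sign patterns

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $0<\eta\le c$, $2\le k\le cp$ and $0\le m\le cp$. Let $s$ be uniform among patterns with $k$ nonzero entries and independent of $\epsilon$. There is a correlation matrix $C$ with $\lambda_{\min}(C)\ge\eta$ such that, for every $X$ with $X^TX=nC$, every adjustment of size $m$, and every $\epsilon$ having a density,*
$$P(\text{the ridle misses }s)\ \ge\ \min\Big\{1-\delta,\ c\,\frac{k^2p}{\eta m^2}\Big\}. \tag{4}$$
*For any other error distribution, including $\epsilon=0$, half of this bound holds.*

The second term in (4) is read as infinite when $m=0$.

**Theorem 2.** *Let $C$ be any correlation matrix with $\lambda_{\min}(C)\ge\eta>0$, and let $1\le m<p$. Let the errors be i.i.d. with mean zero and finite variance. Use the weights and covariates defined by (5) and (6), and suppose that, as $n\to\infty$,*
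$$\lambda_1/n\to0,\qquad \lambda_1/\sqrt n\to\infty,\qquad \lambda_2/\lambda_1\to0 .$$
*Then, for every $k$, all supports of size $k$ except a fraction of at most*
$$10^4\,\frac{k^2p}{\eta m^2}$$
*have the following property: $P(\operatorname{sign}\hat\beta=\operatorname{sign}\beta)\to1$ for every $\beta$ with that support and every $\gamma$.*

Taking $\delta=1/2$, the two theorems show that the best error probability for the worst design has order $\min\{1,k^2p/(\eta m^2)\}$ throughout the range of Theorem 1. No logarithmic factor is lost.

**Remark 1.** The lower bound uses only (2) and (3), so it holds for any nonnegative quadratic penalty on the mandatory coefficients. It also covers removing $m$ principal components, trimming $m$ singular values, and adding a random effect with a fixed covariance of rank $m$.

**Remark 2.** Tuning the offset of [1] to the unknown pattern does not change the order of the bound. In the limit $\lambda_2/n\to0$, conditions (10) and (11) of [1] imply
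$$\|D_Ss_S-t\,q_S\|_\infty\le1 ,$$
where $t\ge0$ represents $\lambda_2/\lambda_1$, and $D_S$ and $q_S$ do not depend on the signs. Suppose that $s$ satisfies this with $t$, and $-s$ with $t'$. Then $D_Ss_S-tq_S$ and $D_Ss_S+t'q_S$ lie in the unit cube, and by convexity so does $D_Ss_S$. Hence $s$ has a certificate for $\lambda_2=0$ and $e=0$. By Theorem 1, the fraction of patterns violating the conditions for every $t\ge0$ is at least one quarter of the right side of (4).

**Remark 3.** Theorem 1 depends on the direction of the correction as well as its rank. Suppose that $C$ were replaced by $C+tVV^T$, where $V$ is a standard Gaussian $p\times m$ matrix and $m\ge k$. As $t\to\infty$, the entries in the irrepresentable condition become conditionally Gaussian, with variance distributed as $k/\chi^2_{m-k+1}$, as in [3]. Rank $O(k\log p)$ would then suffice for most patterns. Covariates cannot produce this correction, since (2) only allows them to subtract from $C$.

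#### Recovery of all sign patterns

**Theorem 3.** *Let $k\ge2$.*

*(a) Let $C$ be any positive definite correlation matrix, and let $(1-\frac1{2k})p<m<p$. Then the property in Theorem 2 holds for every support of size at most $k$.*

*(b) For every $\delta>0$ and all sufficiently large $p$, there is a positive definite correlation matrix $C$ with the following property. If*
$$m<\Big(1-\frac2{2k-1}-\delta\Big)p,$$
*then for every $X$ with $X^TX=nC$, every adjustment of size $m$ and every $\epsilon$, the ridle misses some pattern with at most $k$ nonzero entries.*

In part (b), one of finitely many patterns is always missed, so no sequence of adjustments is sign consistent for all of them. The worst-case saving over full orthogonalization therefore lies asymptotically between $p/(2k)$ and $2p/(2k-1)$.

### Choice of the mandatory covariates

Trimming large eigenvalues, as in [8], changes the variances of the predictors. Standardizing again may then create new large eigenvalues. We therefore choose the scaling and the trimming together.

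Let $\tau=p/m$ and $\Lambda=\operatorname{diag}(w)$. Lemma 1 in Additional file 1 gives weights for which
$$R=\min(\Lambda^{-1}C\Lambda^{-1},\,\tau)\quad\text{has unit diagonal}, \tag{5}$$
where the minimum is applied to the eigenvalues. This is a relative of Forster's isotropic scaling [11]. Kelner et al. [12] use a different rescaling for the lasso in latent variable models.

The lemma also gives $C-\Lambda R\Lambda=BB^T$ for a $p\times m$ matrix $B$. Since $R\succ0$, we have $I-B^TC^{-1}B\succ0$. For $n\ge p+m$, take a matrix $Q$ with $m$ orthonormal columns orthogonal to $X$, and set
$$Z=XC^{-1}B+\sqrt n\,Q\,(I-B^TC^{-1}B)^{1/2}. \tag{6}$$
Then $Z^TZ=nI$, $X^TZ=nB$, and $(X,Z)$ has full column rank. The weights $w_j$ are the standard deviations of the optional predictors after regression on $Z$.

## Results

### Example 1 (Weakly linked clusters)

This design gives Theorem 1. Take a simple graph on $N$ vertices that is regular of degree $\Delta=TD$. Split the neighbors of each vertex into $T$ blocks of size $D$. Attach to each vertex $a$ a cluster of $\ell=\lfloor p/N\rfloor$ predictors.

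Let $f_1,\dots,f_N,\xi_1,\dots,\xi_p$ be orthonormal. Each predictor $j$ in cluster $a$ chooses one neighbor $b$ from each block, together with a sign. Let $g_j$ be the sum of the $T$ resulting vectors $\pm f_b$, and put
$$x_j=f_a+d_j,\qquad d_j=\theta g_j+\nu\xi_j,\qquad \theta=\frac1{20T},\qquad \nu^2=\frac1{400T}. \tag{7}$$
Thus $\|d_j\|^2=2\nu^2$ and $\theta=20\nu^2$. The remaining $p-N\ell$ predictors are $x_j=\sqrt{1+2\nu^2}\,\xi_j$. All predictors have the same length, and their correlation matrix satisfies
$$\lambda_{\min}(C)\ge\frac{\nu^2}{1+2\nu^2}\ge\frac1{402T}.$$

Call two predictors *linked* if their clusters are adjacent. Suppose that both are relevant. Another member of the first cluster that loads on the second loses correlation of order $\nu^2$ and gains $\theta$, as in the three-predictor case.

The rate can be read from the parameters. Taking $N$ to be a large multiple of $m+k$ prevents the adjustment from disturbing most links. We can take $T$ of order $1/\eta$ and $D$ of order $p/N$, as long as $TD<N$. A random support then contains order $k^2TD/N\asymp k^2p/(\eta N^2)$ linked pairs on average.

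### Example 2 (Predictors on the edges of a graph)

This design gives Theorem 3(b). Take a bipartite $(2k-1)$-regular graph of girth at least $2/\delta$. Regular graphs of any degree and arbitrarily large girth exist [13], and a bipartite double cover does not reduce the girth. For large $p$, disjoint copies give a graph with $p'$ edges, where $(1-\delta/2)p\le p'\le p$.

Orient the edges. Project each coordinate vector of $\mathbb R^{p'}$ onto the cycle space and normalize it. The projection is nonzero, because every edge of a regular bipartite graph of degree at least two lies on a cycle. The Gram matrix $C_0$ of these vectors has
$$\operatorname{rank}C_0\ge p'-\frac{2p'}{2k-1}.$$
At each vertex, the incident vectors satisfy a linear relation in which every coefficient is nonzero.

We use $C_t=(1-t)C_0+tI$ for small $t>0$, together with $p-p'$ orthogonal predictors. The proof shows that, in the limit $t\to0$, a successful adjustment must make the surviving predictors parallel along entire cycles. These parallel classes are stopping sets in the sense of coding theory [14].

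## Discussion

The two mechanisms identified in [1] contribute differently in the worst case. Absorbing dependence can repair any full-rank design, at the cost quantified here. This works even when $\gamma=0$, so irrelevant mandatory covariates can change the consistency conditions substantially. The ridge offset does not improve the order of the worst-case error.

Some restrictions on $m$ and $\eta$ in Theorem 1 are necessary. For $k=2$, every pattern can be recovered when $m>3p/4$. No covariates are needed when $k=2$ and $\eta>2/3$, since all correlations are then below $1/3$ in absolute value.

Several limitations remain. The constants in Theorems 1 and 2 have not been optimized. Theorem 3 leaves a factor of $4k/(2k-1)$ in $p-m$. The upper bounds use weights and covariates constructed from $X$, so they give no guarantee for a prescribed set of clinical variables. Apart from Remark 2, the lower bounds do not cover tuning that depends on the pattern or the response, such as cross-validation. Designs with $p>n$ are not treated.

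## Conclusions

For $k\ge2$, small $\eta$, and $k$ and $m$ at most a small multiple of $p$, the optimally adjusted ridle has worst-case sign error of order $\min\{1,k^2p/(\eta m^2)\}$. Rescaled trimming attains this order. No other choice of mandatory covariates, weights or quadratic penalty made without the response or the pattern improves on it.

## Additional file 1: Proofs

### Proof of Theorem 1

**Step 1: Parameters.** Put $\alpha=\delta/200$ and $L=\lceil48/\alpha^2\rceil$. Choose $\zeta\in(0,L^{-2}]$ so small that
$$402\zeta+800\sqrt\zeta\,(1+2/\alpha^2)\le\alpha. \tag{8}$$
Let $N$ be the least even integer with $N\ge(m+k)/\zeta$. Then $N\ge2L^2$. For small enough $c$, we have $\ell\ge L^2$, $N\ell\ge(1-\alpha)p$, and
$$T_{\max}:=\lfloor1/(402\eta)\rfloor\ge L,\qquad D_{\max}:=\lfloor\ell/L\rfloor\ge L.$$

Start from $T=D=L$. Increase $T$ or $D$ by one for as long as possible, subject to $T\le T_{\max}$, $D\le D_{\max}$ and $TD<N$. Since $N$ is even, a regular graph of degree $\Delta=TD$ exists. Example 1 then has $\lambda_{\min}(C)\ge\eta$.

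When this process stops, either $(1+1/L)\Delta\ge N$ or both parameters are maximal. Hence $q=\Delta\ell/p\le1$ satisfies
$$q\ge1-2\alpha\qquad\text{or}\qquad q\ge\frac{c_1p}{\eta(m+k)^2}, \tag{9}$$
where $c_1>0$ depends only on $\delta$.

**Step 2: Choice of the design.** Make all choices in Example 1 independently and uniformly. Each cluster has $2\Delta$ signed neighbors. Call a cluster *mixing* if, for every set $J$ of at least $\alpha\ell$ of its members and every set $E$ of at least $2\alpha\Delta$ signed neighbors, the members of $J$ make at least $\alpha^2\ell T/2$ choices in $E$.

For fixed $J$ and $E$, this count is a sum of independent indicators with mean $|J||E|/(2D)\ge\alpha^2\ell T$. Also $\ell+2\Delta\le3\ell T/L\le\alpha^2\ell T/16$. By the Chernoff and union bounds, a cluster fails to be mixing with probability at most
$$2^{\ell+2\Delta}\exp(-\alpha^2\ell T/8)\le\exp(-\alpha^2\ell T/16)\le\alpha/4 .$$

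The coordinates $g_j^Tf_b$ of each $g_j$ are centered and uncorrelated, and $\sum_j\mathbb E(g_j^Tf_b)^2=\ell T$ for every $b$. Summing over the clustered predictors gives
$$\mathbb E\sum_{j,j'}(d_j^Td_{j'})^2\le4\nu^4N\ell+\theta^4N\ell^2T^2\le2\nu^4N\ell^2 .$$
By Markov's inequality, we can fix a design in which at most $\alpha N$ clusters are not mixing and
$$\Big\|\sum_jd_jd_j^T\Big\|_F\le2\nu^2\ell\sqrt N. \tag{10}$$

Now take any $X$ with this correlation matrix. Rescale $X$ and $\omega$ by a common factor, and append $N$ zero coordinates on which $W$ acts as the identity. Since the Gram matrix determines a family of vectors up to isometry, we may assume that the columns are those of Example 1. Conditions (2) and (3) are preserved. From here on, condition on $\epsilon$.

**Step 3: Reduction to two relevant predictors.** Fix a set $U$ of $k-2$ indices and their signs. Let $\Pi$ be the orthogonal projection onto the columns of $W^{1/2}X_U$. Define
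$$P=I-W^{1/2}(I-\Pi)W^{1/2},\qquad [x,x']=x^T(I-P)x' .$$
Then $0\preceq P\preceq I$ and $\operatorname{rank}P\le m+k\le\zeta N$.

Suppose that $v$ is a certificate for a pattern on $U\cup\{i,i'\}$ extending the given signs. Put $z=W^{1/2}(e+X_Sv)$. The equalities in (3) for $j\in U$ give
$$\Pi z=z_0:=(X_U^TW^{1/2})^+(\omega_js_j)_{j\in U}.$$
Also $(I-\Pi)z=(I-\Pi)W^{1/2}(e+h)$, where $h=v_ix_i+v_{i'}x_{i'}$. Put $o_j=x_j^TW^{1/2}z_0+[x_j,e]$. Then (3) yields
$$\sigma[x_j,h]\le\omega_j-\sigma o_j\qquad(\text{all }j,\ \sigma=\pm1), \tag{11}$$
with equality at $(j,\sigma)=(i,s_i)$ and $(i',s_{i'})$. Neither $P$ nor $o$ depends on $i$, $i'$ or their signs.

**Step 4: Most links survive.** Call cluster $a$ *intact* if $[f_a,f_a]\ge1/2$. For $j$ in an intact cluster $a$, put
$$\rho_j=\frac{[d_j,f_a]}{[f_a,f_a]},\qquad A_\sigma(j)=\frac{\omega_j-\sigma o_j}{1+\rho_j}.$$
The Cauchy–Schwarz inequality gives $|\rho_j|\le2\nu\le0.1$. Call a pair $(j,b)$ *clean* if $|d_j^TPf_b|\le\nu^2$.

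Consider the $2N\ell\Delta$ triples $(i,\sigma,b)$ in which $i$ belongs to a cluster $a$, $\sigma$ is a sign, and $b$ is adjacent to $a$. Call a triple *typical* if:

1. The cluster $a$ is intact, and $|[f_a,f_b]|\le\nu$.
2. The pair $(i,b)$ is clean, and $g_i^Tf_b=0$.
3. For each $\sigma'=\pm1$, some $j$ in cluster $a$ has $(j,b)$ clean, $g_j^Tf_b=\sigma'$ and $A_\sigma(j)\le A_\sigma(i)$.

We claim that at most a fraction $7\alpha$ of the triples are not typical.

Both $\operatorname{tr}P$ and $\|P\|_F^2$ are at most $\zeta N$. Thus at most $2\zeta N$ clusters are not intact, and at most $\zeta N/\nu^2=400\zeta NT$ ordered pairs $a\ne b$ have $|[f_a,f_b]|>\nu$. Condition 1 fails for a fraction at most $402\zeta$.

By (10),
$$\sum_j\|Pd_j\|^2\le\|P^2\|_F\Big\|\sum_jd_jd_j^T\Big\|_F\le2\nu^2\sqrt\zeta\,N\ell .$$
So at most $800\sqrt\zeta\,N\ell T$ pairs $(j,b)$ are not clean. Condition 2 fails for a fraction at most $800\sqrt\zeta+1/D\le800\sqrt\zeta+\alpha$.

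For condition 3, discard the clusters that are not mixing and those having at least $\alpha^2\ell T/2$ unclean pairs. Together they form a fraction at most $\alpha+1600\sqrt\zeta/\alpha^2$.

Take a remaining intact cluster and fix $\sigma$. Let $J$ consist of the $\lceil\alpha\ell\rceil$ members with smallest $A_\sigma$. Let $E$ consist of the signed neighbors $(b,\sigma')$ not chosen by any $j\in J$ for which $(j,b)$ is clean. Every choice made by $J$ in $E$ is unclean, so mixing forces $|E|<2\alpha\Delta$. Condition 3 holds unless $i\in J$ or $b$ occurs in $E$. Each exception accounts for a fraction at most $2\alpha$.

Adding these fractions and using (8) proves the claim.

**Step 5: A surviving link excludes a certificate.** Let $i$ and $i'$ belong to adjacent clusters $a$ and $b$. Suppose that $(i,s_i,b)$ and $(i',s_{i'},a)$ are both typical. We show that (11) forces $v_i=v_{i'}=0$.

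Otherwise, by symmetry, we may assume that $M=|v_{i'}|\ge|v_i|$ and $M>0$. Write $h=v_if_a+v_{i'}f_b+d$, where $\|d\|\le2\sqrt2\,\nu M$. For $j$ in cluster $a$, the vector $d_j-\rho_jf_a$ is orthogonal to $f_a$ under $[\cdot,\cdot]$, and its seminorm is at most $\sqrt2\,\nu$. Hence
$$[x_j,h]-(1+\rho_j)[f_a,h]=v_{i'}[d_j,f_b]-v_{i'}\rho_j[f_a,f_b]+[d_j-\rho_jf_a,\,d].$$
If $(j,b)$ is clean, the right side differs from $\theta v_{i'}g_j^Tf_b$ by at most $(1+2+4)\nu^2M=7\nu^2M$.

Put $\sigma=s_i$. Condition 2 and equality in (11) give
$$A_\sigma(i)\le\sigma[f_a,h]+7\nu^2M/0.9 .$$
Take $j$ from condition 3 with $\sigma'=\sigma\operatorname{sign}(v_{i'})$. Since $\theta=20\nu^2$, inequality (11) gives
$$A_\sigma(j)\ge\sigma[f_a,h]+13\nu^2M/1.1>A_\sigma(i),$$
which contradicts the choice of $j$.

The remaining case $v_i=v_{i'}=0$ requires $\omega_i=s_io_i$ and $\omega_{i'}=s_{i'}o_{i'}$. We call this a *tie*. Since $\omega>0$, a tie occurs for at most one of the four choices of $(s_i,s_{i'})$. Moreover, $[x_i,x_i]>0$ in an intact cluster, so $o_i$ is a nonconstant affine function of $\epsilon$. If $\epsilon$ has a density, then almost surely there are no ties in intact clusters, for any $U$ and any signs.

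**Step 6: A random support contains a surviving link.** Let $H$ count the linked pairs in $S$. Let $H'$ count those having two typical triples and no tie, where $U$ is the rest of $S$. By Step 5, the ridle misses $s$ whenever $H'\ge1$.

List $S$ in random order, and put $K=\binom k2$. Two given positions are linked with probability
$$\pi=\frac{N\ell\cdot\Delta\ell}{p(p-1)}\ge(1-\alpha)q.$$
Condition on the other positions and their signs. By Step 4 and regularity of the graph, at most a fraction $14\alpha$ of all signed linked pairs have an atypical triple. The probability of drawing such a pair is at most
$$14\alpha\,\frac{N\ell\cdot\Delta\ell}{(p-k+2)(p-k+1)}\le15\alpha\pi$$
for small $c$. In the absence of ties, $\mathbb EH'\ge(1-15\alpha)K\pi$.

Every predictor is linked to at most $\Delta\ell$ others. Given that one pair of positions is linked, any other pair is therefore linked with probability at most $\Delta\ell/(p-3)\le(1+\alpha)q$. Thus
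$$\mathbb EH^2\le(1+\alpha)K\pi\{1+(K-1)q\}.$$
Since $H'\le H$, the Cauchy–Schwarz inequality gives
$$\Pr(H'\ge1)\ge\frac{(\mathbb EH')^2}{\mathbb EH^2}\ge(1-32\alpha)\,\frac{Kq}{1+(K-1)q}.$$

The last fraction is at least $q$, which settles the first case of (9). It is also at least $\min\{1-\alpha,\alpha Kq\}$. In the second case of (9),
$$Kq\ge\frac{c_1}{16}\min\Big\{\frac{k^2p}{\eta m^2},\ \frac p\eta\Big\}.$$
Since $p/\eta\ge1/c$, taking $c$ small enough proves (4).

If ties are possible, then $\mathbb EH'\ge(3/4-15\alpha)K\pi$. As $(3/4-15\alpha)^2\ge(1-15\alpha)^2/2$, half of the bound remains. ∎

### Proof of Theorem 2

**Lemma 1.** *There are positive weights satisfying (5). For these weights, $\eta I\preceq R\preceq\tau I$, and $C-\Lambda R\Lambda$ is positive semidefinite of rank at most $m$.*

*Proof.* Let $F(x)=x$ for $x\le\tau$, and $F(x)=\tau+\tau\log(x/\tau)$ for $x>\tau$. This function is continuously differentiable, with $xF'(x)=\min(x,\tau)$. Put $M=\Lambda^{-1}C\Lambda^{-1}$ and
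$$\Phi(w)=\operatorname{tr}F(M)-\log\det M.$$
Since $\tau>1$, the function $F(x)-\log x$ is bounded below and tends to infinity at both $0$ and $\infty$. If some $w_j$ tends to $0$ or $\infty$, then $M_{jj}=w_j^{-2}$ forces an eigenvalue of $M$ to $\infty$ or $0$. Thus $\Phi$ attains its minimum.

At the minimum,
$$0=\frac{\partial\Phi}{\partial\log w_j}=2-2\{MF'(M)\}_{jj}=2-2R_{jj},$$
which is (5).

Since $R\preceq M$, we have $\Lambda R\Lambda\preceq C$. Comparing diagonals gives $w_j\le1$. Therefore $M\succeq\eta\Lambda^{-2}\succeq\eta I$, and $R\succeq\eta I$. Finally, $\operatorname{tr}R=p$, so at most $p/\tau=m$ eigenvalues were trimmed. ∎

**Lemma 2.** *Let $R$ be a correlation matrix with $\eta I\preceq R\preceq\tau I$, and let $S$ be a uniform subset of size $k$. Then*
$$\Pr\Big(\max_{j\notin S}\|R_{SS}^{-1}R_{Sj}\|_1\ge1\Big)\le10^4\,\frac{k^2\tau^2}{\eta p}.$$

*Proof.* We may assume that the right side is below one, so that $k\sqrt{\tau/p}\le\sqrt\eta/100$. Write $R$ as the Gram matrix of unit vectors $u_j$. Every unit vector $z$ satisfies $\sum_j(z^Tu_j)^2\le\tau$.

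Given $i\in S$, the sum $Y_i(z)=\sum_{t\in S\setminus\{i\}}|z^Tu_t|$ has mean at most $k\sqrt{\tau/p}$ and variance at most $k\tau/p$. By Chebyshev's inequality,
$$\Pr\{Y_i(z)\ge\sqrt\eta/3\mid i\in S\}\le\frac{10k\tau}{\eta p}.$$
For $j\ne i$, write
$$u_j=R_{ji}u_i+(1-R_{ji}^2)^{1/2}z_{ji},$$
where $z_{ji}$ is a unit vector orthogonal to $u_i$. Apply the bound to $u_i$ and to all $z_{ji}$ with $|R_{ji}|\ge1/8$. There are at most $64\tau$ such vectors for each $i$. Except with probability $640k^2\tau^2/(\eta p)$, all these sums are below $\sqrt\eta/3$ for all $i\in S$.

For the small correlations we use Bennett's inequality [15] in the following form. A sum of independent variables in $[0,b]$, with second moments totaling at most $V$, exceeds its mean by $x$ with probability at most $\{\exp(1)V/(bx)\}^{x/b}$. Its proof bounds the moment generating function, so it also applies to sampling without replacement [16, Theorem 4].

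For each $j$, apply this to $\sum_{t\in S}|R_{jt}|\mathbf 1\{|R_{jt}|<1/8\}$ with $b=1/8$, $x=1/4$ and $V=k\tau/p$. The mean is at most $1/100$. Except with probability $7600k^2\tau^2/p$, all $p$ of these sums are below $1/2$.

The two exceptional probabilities total less than the stated bound. Outside these events, the absolute row sums of $R_{SS}-I$ are at most $1/3$, so $\|R_{SS}^{-1}\|_{1\to1}\le3/2$.

Let $j\notin S$. If $|R_{ji}|<1/8$ for all $i\in S$, then $\|R_{SS}^{-1}R_{Sj}\|_1\le3/4$. Otherwise, take $i\in S$ with $r=|R_{ji}|\ge1/8$. The corresponding $2\times2$ principal submatrix shows that $1-r\ge\eta$. The decomposition of $u_j$ now gives
$$\|R_{SS}^{-1}R_{Sj}\|_1\le r+\sqrt{1-r^2}\cdot\frac32\cdot\frac{\sqrt\eta}3\le r+\frac{1-r}{\sqrt2}<1 .\qquad∎$$

To prove the theorem, take a support for which the maximum in Lemma 2 is below one. By (6),
$$\frac{X^TWX}n=C-\frac{BB^T}{1+\lambda_2/n}\to\Lambda R\Lambda,\qquad X^TWe=\frac{\lambda_2B\gamma}{1+\lambda_2/n}+O_P(\sqrt n)=o_P(\lambda_1).$$
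The solution $v$ of the equalities in (3) is $O_P(\lambda_1/n)$. Hence $\beta_S-v$ has the signs of $\beta_S$ with probability tending to one. For $j\notin S$,
$$x_j^TW(e+X_Sv)/\omega_j\to R_{jS}R_{SS}^{-1}s_S\in(-1,1)$$
in probability. Thus $v$ is a certificate with probability tending to one. The minimizer is unique because $(X,Z)$ has full column rank. Substituting $\tau=p/m$ in Lemma 2 completes the proof. ∎

### Proof of Theorem 3

**(a)** Every $2\times2$ principal submatrix of $R$ has norm at most $\tau$. Hence
$$r:=\max_{i\ne j}|R_{ij}|\le\tau-1<\frac1{2k-1}.$$
For $|S|\le k$ and $j\notin S$, the usual coherence calculation [17] gives
$$\|R_{SS}^{-1}R_{Sj}\|_1\le\frac{kr}{1-(k-1)r}<1.$$
The last part of the preceding proof applies.

**(b)** Use Example 2. Suppose that, along a sequence $t\to0$, some adjustment of the stated size and some $\epsilon$ give certificates for all patterns with at most $k$ nonzero entries.

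Let $G_t$ be the restriction of $X^TWX/n$ to the $p'$ edge predictors. By (2), $0\preceq G_t\preceq C_t$ and $\operatorname{rank}(C_t-G_t)\le m$. Along a subsequence, $m$ is constant and $G_t\to G_0$, with
$$0\preceq G_0\preceq C_0,\qquad\operatorname{rank}(C_0-G_0)\le m.$$
Write $G_0$ as the Gram matrix of vectors $u_j$. Since $\ker C_0\subseteq\ker G_0$, these vectors satisfy all the vertex relations.

We first show that they contain no minimal dependent set $J$ with $3\le|J|\le2k-1$. This is a limiting form of the null space argument for $\ell_1$ minimization [18]. Suppose that $J$ is such a set, with relation $\sum_{j\in J}r_ju_j=0$, in which every $r_j\ne0$.

Let $S$ consist of the $\min(k,|J|-1)$ indices in $J$ with largest $|r_j|\omega_j$, and let $s_S=\operatorname{sign}r_S$. Then $|S|>|J\setminus S|$. Pass to a subsequence on which $S$ is constant. Subtracting the certificates for $s$ and $-s$ cancels $e$. After rescaling, we obtain a vector $v$ supported on $S$ such that
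$$(G_tv)_j=\bar\omega_js_j\quad(j\in S),\qquad|(G_tv)_j|\le\bar\omega_j\quad(j\in J),$$
where $\bar\omega$ is proportional to $\omega$ and $\max_{j\in J}|r_j|\bar\omega_j=1$.

Along a further subsequence, $\bar\omega_J$ converges. The matrix $(G_0)_{SS}$ is invertible by minimality of $J$, so $v$ converges too. Extending $r$ by zeros and passing to the limit gives
$$0=r^TG_0v\ge\sum_{j\in S}|r_j|\bar\omega_j-\sum_{j\in J\setminus S}|r_j|\bar\omega_j\ge1,$$
a contradiction.

Now partition the nonzero vectors $u_j$ into classes of parallel vectors. At any vertex, representatives of the distinct incident classes are linearly independent. Otherwise they would contain a minimal dependent set of size between $3$ and $2k-1$. Every coefficient in the vertex relation is nonzero, so no class has exactly one edge at that vertex.

Each class therefore contains a cycle, and has at least $2/\delta$ edges. Hence $\operatorname{rank}G_0\le\delta p'/2$, and
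$$m\ge\operatorname{rank}C_0-\operatorname{rank}G_0\ge\Big(1-\frac2{2k-1}-\frac\delta2\Big)p'\ge\Big(1-\frac2{2k-1}-\delta\Big)p .$$
This contradicts the assumption on $m$. The conclusion therefore holds for all sufficiently small $t>0$. ∎
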